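\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathsf{St}(p,n)}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Ga}{\boldsymbol{\Gamma}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf
A Short Proof that Connected Graphs Are\\ $\St$-Synchronizing for $p\leq n-2$
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Place an orthonormal $p$-frame in $\R^n$, that is, a point of the Stiefel manifold $\St$, at each node of a graph. The graph is called $\St$-synchronizing if the sum of squared distances between neighboring frames has no local minimizer other than consensus. Markdahl, Thunberg, and Gon\c{c}alves proved that every connected graph has this property when $p\leq\tfrac{2n}{3}-1$, and McRae and Boumal extended the range to $p\leq n-2$. This paper gives a simpler proof for the whole range $p\leq n-2$. It treats one column at a time. Every frame is rotated so that the chosen column tilts towards a coordinate axis. If two neighbors disagree in that column, then one of the $n$ axes lowers the potential. The calculation comes down to multiplying two matrices of rank at most two. It uses no equilibrium equations, Lagrange multipliers, Hessian formulas, or random matrices. In the same range, the argument also allows the columns to carry unequal positive weights.
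\end{abstract}

\section{Introduction}

\noindent A network of agents can seek agreement by letting each agent move towards its neighbors. Such a protocol is the gradient descent of a potential that measures disagreement, and its behavior far from consensus depends on whether that potential has other local minimizers. On a linear space it has none, provided the network is connected. On the circle, where the protocol is the Kuramoto model with identical frequencies, a cycle of five or more agents can be trapped in a twisted configuration \cite{sarlette2009}. It is therefore useful to know on which manifolds connectedness alone rules out such traps, and to have a reason that is easy to check.

Markdahl, Thunberg, and Gon\c{c}alves showed that connectedness suffices on spheres of dimension at least two \cite{markdahl2018tac}, and then on the Stiefel manifold $\St$ when $p\leq\tfrac{2n}{3}-1$ \cite{markdahl2018cdc,markdahl2020}. Their proof characterizes the equilibria, derives the intrinsic Hessian, and takes its trace over a family of perturbations. The sign of the trace is found by solving a nonlinear program and two integer programs. Summing second variations over a family of perturbations is also a classical way to prove instability in differential geometry \cite{lawson1973,leung1982}.

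The closest work to this paper, and the simplest earlier proof that we know of, is due to McRae and Boumal \cite{mcrae2024}. They insert a better, Gaussian, family of tangent vectors into the second-order optimality condition. This removes the auxiliary programs and gives the range $p\leq n-2$, which cannot be enlarged; see \cite[Sec.~1.2]{mcrae2024} and \cite{markdahl2018obstruction}. Random tangent vectors also underlie later guarantees that depend on the spectrum of the coupling \cite{ling2026}.

This paper gives a self-contained proof for connected graphs and $p\leq n-2$, and hence of the main theorem of \cite{markdahl2018cdc}. It rests on two observations. First, the columns need not be handled together: each one is forced into consensus by a test of its own. Second, that test is a rigid rotation of each frame, whose generator depends only on the column being tested. The constraints then hold automatically, and what remains to be computed is an identity about two vectors in which $p$ plays no role. The initial velocities of these rotations are special cases of the tangent vectors of \cite{mcrae2024}. Section~\ref{sec:compare} describes what is shared with that proof and what is no longer needed.

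\section{Problem Formulation}

\subsection{Preliminaries}

\noindent For matrices or vectors of equal size, write $\langle\m{X},\m{Y}\rangle=\trace\m{X}^\top\m{Y}$ and $\|\m{X}\|^2=\langle\m{X},\m{X}\rangle$. Let $\m{e}_1,\ldots,\m{e}_n$ be the standard basis of $\R^n$. For integers $1\leq p\leq n$, the Stiefel manifold is
\begin{align*}
\St=\{\m{S}\in\R^{n\times p}\,|\,\m{S}^\top\m{S}=\m{I}\}.
\end{align*}
If $\m{A}\in\R^{n\times n}$ is skew-symmetric, then $e^{t\m{A}}$ is orthogonal, so $e^{t\m{A}}\m{S}\in\St$ for all $\m{S}\in\St$ and $t\in\R$.

\subsection{$\St$-Synchronizing Graphs}

\noindent Let $\mathcal{G}=(\V,\E)$ be an undirected graph on $\V=\{1,\ldots,N\}$ with edge weights $a_{ij}=a_{ji}>0$. Agent $i$ has a state $\m{S}_i\in\St$. The agents descend the potential
\begin{align}
U&=\tfrac12\sum_{\{i,j\}\in\E}a_{ij}\|\m{S}_i-\m{S}_j\|^2\nonumber\\
&=\sum_{\{i,j\}\in\E}a_{ij}\bigl(p-\langle\m{S}_i,\m{S}_j\rangle\bigr),\label{eq:U}
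\end{align}
with the aim of reaching the consensus manifold
\begin{align*}
\mathcal{C}=\{(\m{S}_i)_{i=1}^N\in\St^N\,|\,\m{S}_1=\cdots=\m{S}_N\}.
\end{align*}
The following terminology is that of \cite{sarlette2009,markdahl2018cdc}.

\begin{definition}
We call $\mathcal{G}$ $\St$-synchronizing if $U$ has no local minimizer in $\St^N\setminus\mathcal{C}$.
\end{definition}

\begin{example}\label{ex:equator}
Let $p=1$, and suppose that all agents lie on the equator orthogonal to $\m{e}_n$. Tilt each of them by the angle $t$ towards the pole $\m{e}_n$. This multiplies $U$ by $\cos^2t$, so the configuration is not a local minimizer unless $U=0$.
\end{example}

\subsection{Problem Statement}

\noindent The main theorem of \cite{markdahl2018cdc} says that every connected graph with unit weights is $\St$-synchronizing if $p\leq\tfrac{2n}{3}-1$. This inequality gives $p<n-1$, and hence $p\leq n-2$. We prove the conclusion under the latter condition, for any positive weights, by carrying the motion of Example~\ref{ex:equator} over to frames in arbitrary position.

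\section{Main Result}

\noindent We state the theorem and deduce it from one identity, which is verified in Section~\ref{sec:identity}. Nothing after that section is needed for the proof.

\begin{theorem}\label{th:main}
Let $p\leq n-2$ and let $\mathcal{G}$ be connected, with positive edge weights. Then every local minimizer of $U$ lies in $\mathcal{C}$.
\end{theorem}

\begin{proof}
Take a configuration outside $\mathcal{C}$. Since $\mathcal{G}$ is connected, two neighboring frames differ in some column, say the $k$th. Let $\m{x}_i$ be the $k$th column of $\m{S}_i$ for all $i\in\V$. For $r\in\{1,\ldots,n\}$, rotate every frame so that this column tilts towards $\m{e}_r$:
\begin{align}
\m{S}_i^r(t)=e^{t\Om_r(\m{x}_i)}\m{S}_i,\qquad\Om_r(\m{x})=\m{e}_r\m{x}^\top-\m{x}\m{e}_r^\top.\label{eq:tilt}
\end{align}
These curves stay in $\St$. Section~\ref{sec:identity} shows that any two agents satisfy
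\begin{multline}
\sum_{r=1}^n\frac{d^2}{dt^2}\Big|_{t=0}\langle\m{S}_i^r(t),\m{S}_j^r(t)\rangle\\
=\|\m{x}_i-\m{x}_j\|^2\bigl(n-2-\langle\m{S}_i,\m{S}_j\rangle\bigr).\label{eq:key}
\end{multline}
The right-hand side is zero if $\m{x}_i=\m{x}_j$. It is positive otherwise, because then $\langle\m{S}_i,\m{S}_j\rangle<p\leq n-2$. The second case occurs on at least one edge. By \eqref{eq:U}, the second derivatives of $U$ at $t=0$ along the $n$ motions \eqref{eq:tilt} therefore have a negative sum. One of them is negative, so the configuration is not a local minimizer.
\end{proof}

\subsection{The Identity}
\label{sec:identity}

\noindent For $\m{u},\m{v}\in\R^n$, multiplying out gives
\begin{align*}
\Om_r(\m{u})^\top\Om_r(\m{v})={}&\m{u}\m{v}^\top-v_r\m{u}\m{e}_r^\top-u_r\m{e}_r\m{v}^\top\\
&+\langle\m{u},\m{v}\rangle\m{e}_r\m{e}_r^\top,
\end{align*}
and hence
\begin{align}
\sum_{r=1}^n\Om_r(\m{u})^\top\Om_r(\m{v})=(n-2)\m{u}\m{v}^\top+\langle\m{u},\m{v}\rangle\m{I}.\label{eq:product}
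\end{align}

Write $\m{X},\m{Y}$ for the two frames and $\m{x},\m{y}$ for their $k$th columns. Put $\m{A}=\Om_r(\m{x})$ and $\m{B}=\Om_r(\m{y})$. By the product rule and skew-symmetry, the second derivative of $\langle e^{t\m{A}}\m{X},e^{t\m{B}}\m{Y}\rangle$ at $t=0$ is
\begin{align*}
\langle\m{X},(2\m{A}^\top\m{B}-\m{A}^\top\m{A}-\m{B}^\top\m{B})\m{Y}\rangle.
\end{align*}
By \eqref{eq:product}, the sum of these terms over $r$ equals
\begin{multline}
(n-2)\langle\m{X},(2\m{x}\m{y}^\top-\m{x}\m{x}^\top-\m{y}\m{y}^\top)\m{Y}\rangle\\
-\|\m{x}-\m{y}\|^2\langle\m{X},\m{Y}\rangle.\label{eq:sum}
\end{multline}
Now $\langle\m{X},\m{u}\m{v}^\top\m{Y}\rangle=\langle\m{X}^\top\m{u},\m{Y}^\top\m{v}\rangle$, and both $\m{X}^\top\m{x}$ and $\m{Y}^\top\m{y}$ equal the $k$th standard basis vector of $\R^p$. The first inner product in \eqref{eq:sum} is thus
\begin{align*}
2-\langle\m{y},\m{x}\rangle-\langle\m{x},\m{y}\rangle=\|\m{x}-\m{y}\|^2.
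\end{align*}
This gives \eqref{eq:key} and completes the proof of Theorem~\ref{th:main}.

\begin{remark}
At a critical point of $U$, the second derivative along a smooth curve equals the Hessian form evaluated at the velocity of the curve. Under the assumptions of Theorem~\ref{th:main}, the proof thus shows that the Hessian has a negative eigenvalue at every critical point outside $\mathcal{C}$. This is the stronger form of the theorem from which \cite{markdahl2020,mcrae2024} deduce almost global convergence of the gradient flow.
\end{remark}

\subsection{Relation to Earlier Proofs}
\label{sec:compare}

\noindent The proof in \cite{mcrae2024} has three stages. It first states the criticality conditions on $\St^N$, which involve a block diagonal matrix of multipliers. It then draws a Gaussian matrix $\Ga\in\R^{n\times p}$, forms the tangent vectors $\Ga-\m{S}_i\Ga^\top\m{S}_i$ (in our notation), and computes their $p\times p$ cross-covariances. Finally, it pairs the covariances with the graph Laplacian and the multipliers, and rearranges the result into terms of one sign.

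The velocities of the curves \eqref{eq:tilt} are those tangent vectors for the matrices $\Ga$ whose only nonzero entry is a one in position $(r,k)$. At a critical point, summing \eqref{eq:key} over all columns and edges recovers the averaged Hessian form of \cite{mcrae2024}, up to sign and scale. The family of directions and the threshold $p\leq n-2$ are thus due to McRae and Boumal. The use of a trace to detect a negative direction is already in \cite{markdahl2018tac,markdahl2018cdc}. Moving a frame by a rotation generated by $\Ga\m{S}^\top-\m{S}\Ga^\top$ is a standard device in optimization \cite{wen2013}.

The contribution here is the factorization \eqref{eq:key}. It holds for a single column, on a single edge, and at every configuration, critical or not. The first and third stages are therefore not needed. The second shrinks to the vector identity \eqref{eq:product}, and $n$ explicit motions take the place of an average over $np$ random parameters.

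\subsection{Unequal Column Weights}

\noindent Since \eqref{eq:key} isolates a column, the columns can be brought into consensus in an order of our choice. This gives an extension that the theorems of \cite{markdahl2018cdc,markdahl2020,mcrae2024} do not cover.

\begin{proposition}
Let $p\leq n-2$, let $\mathcal{G}$ be connected with positive edge weights, and let $\m{W}=\diag(w_1,\ldots,w_p)$ with all $w_l>0$. Then every local minimizer on $\St^N$ of
\begin{align*}
U_{\m{W}}=\tfrac12\sum_{\{i,j\}\in\E}a_{ij}\|(\m{S}_i-\m{S}_j)\m{W}\|^2
\end{align*}
lies in $\mathcal{C}$.
\end{proposition}

\begin{proof}
We use induction on $p$. Reorder the columns and rescale $\m{W}$ so that $w_1=1\geq w_l$ for all $l$. Put $\m{X}_i=\m{S}_i\m{W}$, which has the same first column $\m{x}_i$ as $\m{S}_i$. Up to an additive constant, $U_{\m{W}}=-\sum_{\{i,j\}\in\E}a_{ij}\langle\m{X}_i,\m{X}_j\rangle$.

Section~\ref{sec:identity} only uses that the $k$th column of each matrix is a unit vector orthogonal to its other columns. Hence \eqref{eq:key} holds for $k=1$ with $\m{X}_i,\m{X}_j$ in place of $\m{S}_i,\m{S}_j$. If $\m{x}_i\neq\m{x}_j$, then $\langle\m{X}_i,\m{X}_j\rangle<\sum_lw_l^2\leq n-2$. As in the proof of Theorem~\ref{th:main}, it follows that at a local minimizer all $\m{x}_i$ equal one vector $\m{x}$. This settles the case $p=1$.

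If $p>1$, hold the first columns fixed at $\m{x}$. The remaining columns of each agent range over the orthonormal $(p-1)$-frames in $\m{x}^\perp\simeq\R^{n-1}$. They therefore form a local minimizer on $\mathsf{St}(p-1,n-1)^N$ of the potential with weights $w_2,\ldots,w_p$. Since $p-1\leq(n-1)-2$, they are in consensus by the induction hypothesis.
\end{proof}

\section{Conclusions}

\noindent Every connected graph is $\St$-synchronizing when $p\leq n-2$, for a reason that can be seen on one column of two agents. Tilting that column towards the coordinate axes increases the inner product of the two frames, on average and to second order, whenever the columns differ and the inner product is below $n-2$. Two distinct frames have inner product below $p$, which accounts for the condition on $(p,n)$. This one calculation gives the sphere case $p=1$, $n\geq3$ of \cite{markdahl2018tac} for the potential \eqref{eq:U}, the range $p\leq\tfrac{2n}{3}-1$ of \cite{markdahl2018cdc}, and the sharp range of \cite{mcrae2024}. The noisy and complex-valued problems that are also studied in \cite{mcrae2024} are outside the scope of this paper.

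\end{document}
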